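# Near-Optimal Regret for Thompson Sampling with User-Defined Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile health program can learn one outcome model from a whole cohort while letting each participant decide what the outcomes are worth. For this setting, Mandyam et al. (2024) proved that Thompson sampling has Bayesian regret $\widetilde O(Ld\sqrt N)$ with $N$ samples, $d$ features and $L$-Lipschitz utilities. We show that with $A$ interventions and $M$ outcomes, the same algorithm has regret
$$\widetilde O\Big(L\sqrt{dN}\,\min\big\{(M\min\{A,d\})^{1/4},\ \sqrt d\big\}\Big)$$
for every bounded prior, even when states and goals react to earlier outcomes. For a fixed number of outcomes, this lowers the dependence on dimension from $d$ to at most $d^{3/4}$. We prove a lower bound for all policies that matches up to logarithmic factors in $N$, $M$ and $A$. In particular, the number of outcomes has a polynomial cost even with two interventions. This cost disappears when states are independent and each user keeps a fixed goal. The regret is then $O(L\sqrt{dN\log A}+LP)$, with all $P$ users treated in parallel.

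**Data and Code Availability.** This theoretical work uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1. Introduction

Two people who respond to a reminder in the same way may still want different things from it. One may be working toward a step target, while the other cares about sleep and dislikes interruptions. Mandyam et al. (2024) capture this with a linear outcome model shared by all users and a known utility for each user. They show that Thompson sampling (TS) has Bayesian regret
$$O\big(Ld\sqrt{N\log(NM)\log(N/d)}\big). \tag{1}$$

Under (1), reaching average regret $\epsilon$ takes about $L^2d^2/\epsilon^2$ samples. Studies often describe a user with many features, but offer few interventions and track few outcomes. Bound (1) gains almost nothing from this structure.

We determine how much can be gained. We allow states and goals to depend on earlier outcomes, as they do when yesterday's step count is a feature or a user raises a target after meeting it. Our contributions are:

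1. We improve (1) by a polynomial factor whenever $M\min\{A,d\}$ is polynomially smaller than $d^2$, with no change to the sampling rule and under weaker assumptions (Theorem 1). If the weights on the outcomes are fixed, the improvement needs no such restriction on $M$.
2. We prove that no policy has a better worst-case guarantee, up to logarithmic factors (Theorem 2). The hard contexts are computed from the observed history alone.
3. For stationary goals, we give a bound with no factor of $\log N$ or $M$ that is optimal up to a constant (Theorem 3). It holds under parallel assignment, whose analysis Mandyam et al. left open.

## 2. Related Work

Bayesian analyses of TS rest on probability matching (Russo and Van Roy, 2014) and the information ratio (Russo and Van Roy, 2016). Consider one linear reward, changing action sets and an arbitrary bounded prior. Hamidi and Bayati (2021) prove regret $O(d\sqrt{N\log N})$, and the lifted information ratio of Neu et al. (2022) gives $\widetilde O(\sqrt{\min\{A,d\}\,dN})$ for binary rewards. Theorem 1 replaces the square root of $\min\{A,d\}$ by its fourth root.

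Gaussian priors are easier. The posterior is then Gaussian, and a union bound over actions gives $\widetilde O(\sqrt{dN})$ (Hamidi and Bayati, 2020; Neu et al., 2022). That argument carries over to Lipschitz utilities. Zhu et al. (2026) refine the dependence on the scale of a Gaussian prior. Theorem 2 shows that the rate $\sqrt{dN}$ does not extend to arbitrary priors.

For linear rewards and action sets fixed in advance, elimination methods attain $\widetilde O(\sqrt{dN})$ (Chu et al., 2011; Li et al., 2019). Parallel versions of TS have been analyzed for Gaussian process priors (Kandasamy et al., 2018) and in the frequentist linear setting (Chan et al., 2021).

The closest work is Jin (2026). For one linear reward and adaptive action sets, it shows that the frequentist minimax regret is $\widetilde\Theta(\min\{A,d\}^{1/4}\sqrt{dN})$. Its algorithms run exponential weights over all short sequences of *repairs* to a ridge estimate. We borrow this repair process (Lemma 2), but only for the analysis. We use the repairs as a compressed learning target, in the spirit of Dong and Van Roy (2018), except that our target grows with the data. Our upper bound is Bayesian, a weaker criterion than Jin's, but it applies to TS itself and to nonlinear utilities of many outcomes.

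Jin's lower bound plants an action that is correlated with the unknown parameter, so its contexts must have access to that parameter. The usual Bayesian model excludes such access (Neu et al., 2022). We use a different construction, based on random codes and threshold decoding (Shannon, 1957), which avoids it and also yields the dependence on $M$.

## 3. Preliminaries

There are $P$ users and $T$ rounds. We index user $i$ in round $t$ by the step $n=P(t-1)+i$ and set $N=PT$. The parameter $\theta=(\theta_1,\dots,\theta_M)$, with $\theta_m\in\mathbb R^d$, is drawn from a known prior. Its components may be dependent.

At step $n$, a context $s_n$ specifies a feature $\phi_n(a)\in\mathbb R^d$ and a function $f_n(a,\cdot):\mathbb R^M\to\mathbb R$ for each action $a\in[A]$. The context thus contains both the user's state and their goals. It may be any randomized function of earlier contexts, actions and outcomes, but has no other access to $\theta$. We write $\mathcal F_n$ for the history up to and including $s_n$, and $\mathcal F_{N+1}$ for the whole history.

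After choosing $a_n$, with $\phi_n=\phi_n(a_n)$, the policy observes
$$y_{n,m}=\phi_n^\top\theta_m+\varepsilon_{n,m},\qquad m\in[M],$$
where the noises are independent standard Gaussians. The reward is
$$r_n(a,\theta)=f_n\big(a,(\phi_n(a)^\top\theta_m)_{m\in[M]}\big),\qquad |f_n(a,z)-f_n(a,z')|\le L\|z-z'\|_\infty .$$
A utility of the noisy outcomes takes this form after averaging over the noise. The Bayesian regret is
$$\mathrm{BR}(N)=\mathbb E\sum_{n=1}^N\Big(\max_a r_n(a,\theta)-r_n(a_n,\theta)\Big).$$

The rewards of Mandyam et al. are the *separable* ones,
$$f_n(a,z)=\sum_m w_{n,m}\,U_{n,m}(z_m,\phi_n(a)),$$
where the weights are nonnegative and sum to one, and each utility is $L$-Lipschitz in $z_m$. Here we have merged utilities that concern the same outcome. For separable rewards, define
$$M_{\rm eff}=\Big(\sum_m\sqrt{N^{-1}\textstyle\sum_n\mathbb E\,w_{n,m}^2}\Big)^2 .$$
We have $M_{\rm eff}\le M$, and $M_{\rm eff}=1$ when one fixed weight vector is used throughout.

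**Assumption 1.** All features satisfy $\|\phi_n(a)\|_2\le Q$, and $\mathbb E\max_m\|\theta_m\|_2^2\le S^2$. Given $\mathcal F_n$ and $a_n$, each $y_{n,m}$ is $\sigma$-sub-Gaussian about its conditional mean.

The proof of (1) assumes bounded parameters with $|\phi_n(a)^\top\theta_m|\le1$, which gives $\sigma^2=2$. The accompanying pseudocode uses the prior $\mathcal N(0,\lambda^{-1}I)$, which gives $\sigma^2=1+Q^2/\lambda$ and $S^2=O((d+\log M)/\lambda)$. Assumption 1 covers both cases.

Throughout,
$$\kappa=\min\{A,d\},\qquad \Gamma=Q^2S^2+d\log(e+N/d),\qquad \ell=\log\big(2A(NM+1)\big).$$
When quoting rates we treat $Q,S,\sigma$ as constants, and $\widetilde O$ hides logarithms of $N$, $M$ and $A$.

## 4. Methods

**Algorithm.** We study the sampling rule of Mandyam et al. with the exact posterior. Ties are broken by the smallest index.

> **Algorithm 1: Thompson sampling with user-defined goals**
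>
> For $n=1,\dots,N$:
> 1. Observe $s_n$ and draw $\tilde\theta$ from the posterior given $\mathcal F_n$.
> 2. Play $a_n=\arg\max_a r_n(a,\tilde\theta)$.
> 3. Observe $y_n$ and update the posterior.

Under *parallel assignment*, each user in round $t$ receives an independent draw from the posterior given the first $t-1$ rounds.

**Theoretical results.** Our main result is the following.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{BR}(N)\le 9L\sqrt{N\Gamma}\,\min\Big\{(\sigma^2M\kappa\ell)^{1/4},\ \sqrt{\Gamma+\log M}\Big\}+3L\sigma\sqrt{\kappa N}.$$
*For separable rewards, the first term of the minimum can be replaced by $(\sigma^2M_{\rm eff}\,\kappa\ell)^{1/4}$.*

The second term of the minimum recovers (1), and the first is the improvement. Appendix A contains the proof, whose idea is as follows. An observer who knows $\theta$ can keep a ridge estimate accurate to $D$ standard errors on every offered action with about $d/D^2$ repairs per outcome. The remaining error costs about $D\sqrt{dN}$. TS never sees the repairs, but its regret from not knowing them is controlled by their entropy, and is about $\sqrt{\kappa NMd}/D$. The two costs balance at $D\approx(M\kappa)^{1/4}$.

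**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $d,M\ge1$, $A\ge2$ and $N\ge Cd^2$, there are a prior with $\|\theta_m\|_2\le1$ and a context rule with $\|\phi_n(a)\|_2\le1$ under which every policy has*
$$\mathrm{BR}(N)\ge cL\sqrt{dN}\,\min\big\{(M\kappa)^{1/4},\ \sqrt d\big\}.$$
*The rewards can be taken separable if $A=2$ or $M\kappa\le d$.*

The proof is in Appendix B. Together, the two theorems determine the worst-case Bayesian regret up to logarithmic factors. They show that the rate $Ld\sqrt N$ is the right one exactly when $M\kappa$ is of order $d^2$ or more, again up to logarithms.

The hard instance relies on contexts that react to outcomes. Stationary contexts permit a smaller bound.

**Theorem 3.** *Suppose features are bounded and $|\phi_n(a)^\top\theta_m|\le1$. Suppose also that contexts are independent across users and rounds, and that user $i$'s context has the same law $\rho_i$ in every round. For every prior, Algorithm 1 with parallel assignment satisfies*
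$$\mathrm{BR}(N)\le 10L\sqrt{dN\log(2AM)}+2LP .$$
*For separable rewards, $\log(2AM)$ can be replaced by $\log(2A)$.*

*Conversely, if $2\le A\le2^d$ and $N\ge d^2$, there is such an instance with $M=1$ on which every policy has $\mathrm{BR}(N)\ge\frac18L\sqrt{dN\lfloor\log_2A\rfloor}$.*

The laws $\rho_i$ are arbitrary, so every user may have a different goal. For separable rewards and $P\le dT$, the two bounds agree up to a constant. Appendix C gives the proof.

The repairs and estimators in our proofs are never computed. Each step still costs one posterior draw and $A$ reward evaluations.

## 5. Examples

We report no experiments. Two examples illustrate the bounds.

### 5.1 Step Counts

Let step count be the only outcome, with bounded features that include recent step counts and the number of past notifications. Contexts then react to outcomes, as in the step count simulator of Mandyam et al. Theorem 1 reaches average regret $\epsilon$ with $\widetilde O(L^2d\sqrt\kappa/\epsilon^2)$ samples. This is at most $\widetilde O(L^2d^{3/2}/\epsilon^2)$, however often users revise their targets.

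### 5.2 Many Health Measurements

Suppose the only choice is whether to send a message, and users select which of $M$ measurements to work on. With fixed selections and i.i.d. states, Theorem 3 gives regret $O(L\sqrt{dN}+LP)$ for every $M$. If selections and states react to outcomes, the worst-case regret is $\widetilde\Theta(LM^{1/4}\sqrt{dN})$ for $M\le d^2$. This holds although all $M$ measurements are observed at every step.

## 6. Discussion

TS with user-defined goals has nearly optimal worst-case Bayesian regret for reactive contexts, and optimal regret for stationary ones with separable rewards. It needs no tuning parameter in either case.

The results have limits. They assume exact sampling from a correctly specified posterior, which can be expensive for non-Gaussian priors. Regret is measured at the realized contexts, so it gives no credit for steering users toward better future states.

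Three questions are not settled here. For goals that vary over time but are fixed in advance, Theorem 1 applies but Theorem 2 does not. For separable rewards with large $A$ and $M\kappa>d$, our bounds need not match, because the hard instance lets the relevant outcome depend on the action. Finally, our analysis of parallel assignment requires stationary contexts.

## Appendix A. Bayesian Regret Proof

Let $a_n^\star=\arg\max_a r_n(a,\theta)$ and $\phi_n^\star=\phi_n(a_n^\star)$. Given $\mathcal F_n$, the action $a_n$ is independent of $\theta$ and has the same law as $a_n^\star$. Define
$$V_n=Q^2I+\sum_{j<n}\phi_j\phi_j^\top,\qquad u_n(a)=\|\phi_n(a)\|_{V_n^{-1}}\le1,\qquad u_n=u_n(a_n).$$
The matrix determinant lemma and the AM–GM inequality give
$$\sum_n\log(1+u_n^2)=\log\frac{\det V_{N+1}}{\det V_1}\le d\log(1+N/d).$$
We have $\|\phi_n\|^2_{V_{n+1}^{-1}}=u_n^2/(1+u_n^2)\le\log(1+u_n^2)$ and $u_n^2\le2\log(1+u_n^2)$. This yields the usual elliptical potential bounds
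$$\sum_n\|\phi_n\|_{V_{n+1}^{-1}}^2\le d\log(1+N/d),\qquad \sum_nu_n^2\le2\Gamma. \tag{2}$$

**Lemma 1.** *For any $\mathcal F_n$-measurable $\hat\theta$, the expected regret at step $n$ is at most*
$$L\,\mathbb E\max_m|\phi_n^{\star\top}(\theta_m-\hat\theta_m)|+L\,\mathbb E\max_m|\phi_n^\top(\theta_m-\hat\theta_m)|.$$
*For separable rewards, $\max_m$ can be replaced by $\sum_mw_{n,m}$.*

*Proof.* The variables $r_n(a_n^\star,\hat\theta)$ and $r_n(a_n,\hat\theta)$ have the same mean given $\mathcal F_n$. Subtract the first from the regret, add the second, and apply the Lipschitz condition at each of the two actions. ∎

### A.1 Repairs

Fix $D>0$ and an outcome $m$. Following Jin (2026), we maintain an auxiliary vector $\nu$, initially zero.

At step $n$, while some action satisfies $|\phi_n(a)^\top(\theta_m-\nu)|>Du_n(a)$, take the first such $a$ and let $\xi$ be the sign of $\phi_n(a)^\top(\theta_m-\nu)$. Record the pair $(a,\xi)$ and make the repair
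$$\nu\leftarrow\nu+\xi D\,V_n^{-1}\phi_n(a)/u_n(a).$$
The strict inequality ensures $u_n(a)>0$. Let $Z_n$ be the possibly empty string of pairs recorded at step $n$, and let $\nu_n$ be the vector after these repairs. Once $y_n$ is observed, set
$$\nu\leftarrow\nu_n+V_{n+1}^{-1}\phi_n(y_{n,m}-\phi_n^\top\nu_n).$$
The strings $Z_{1:n}$ are determined by $(\theta,\mathcal F_n)$, and $\nu_n$ is determined by $(Z_{1:n},\mathcal F_n)$.

**Lemma 2.** *Every repair loop terminates, and $\sum_n\mathbb E|Z_n|\le\Gamma/D^2$.*

*Proof.* A repair changes the nonnegative potential $\|\theta_m-\nu\|_{V_n}^2$ by
$$-2D\,|\phi_n(a)^\top(\theta_m-\nu)|/u_n(a)+D^2\le-D^2,$$
so the loop terminates.

Put $e=\theta_m-\nu_n$. After the data update the error is $V_{n+1}^{-1}(V_ne-\phi_n\varepsilon_{n,m})$. Averaged over the fresh noise, its squared $V_{n+1}$-norm is
$$\|V_ne\|^2_{V_{n+1}^{-1}}+\|\phi_n\|^2_{V_{n+1}^{-1}}\le\|e\|_{V_n}^2+\|\phi_n\|^2_{V_{n+1}^{-1}}.$$
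The initial potential has mean at most $Q^2S^2$. Summing over $n$ and using (2) proves the claim. ∎

### A.2 Information about the repairs

Define
$$\mu_{n,m}=\mathbb E[\theta_m\mid\mathcal F_n],\qquad \delta_{n,m}=\mathbb E[\theta_m\mid\mathcal F_n,Z_{1:n}]-\mu_{n,m}.$$
When the loop ends, $|\phi_n(a)^\top(\theta_m-\nu_n)|\le Du_n(a)$ for every $a$. Taking expectations given $(\mathcal F_n,Z_{1:n})$ gives the same inequality with $\mu_{n,m}+\delta_{n,m}$ in place of $\theta_m$. By the triangle inequality,
$$|\phi_n(a)^\top(\theta_m-\mu_{n,m})|\le2Du_n(a)+|\phi_n(a)^\top\delta_{n,m}|\qquad\text{for all }a. \tag{3}$$

**Lemma 3.** *For every $m$,*
$$\sum_n\mathbb E(\phi_n^\top\delta_{n,m})^2\le\Psi:=2\sigma^2\Big(\frac1M+\frac{\Gamma\ell}{D^2}\Big).$$

*Proof.* We use the transportation inequality (Boucheron et al., 2013, Lemma 4.18). It states that if $Y$ is $\sigma$-sub-Gaussian about its mean under $\mathbb Q$, then $(\mathbb E_{\mathbb P}Y-\mathbb E_{\mathbb Q}Y)^2\le2\sigma^2\mathrm{KL}(\mathbb P\|\mathbb Q)$.

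Given $\mathcal F_n$, the action $a_n$ is independent of $(\theta,Z_{1:n})$. Adding $Z_{1:n}$ to the conditioning on $(\mathcal F_n,a_n)$ therefore shifts the mean of $y_{n,m}$ by $\phi_n^\top\delta_{n,m}$. Writing $H$ for Shannon entropy and $I$ for mutual information,
$$\begin{aligned}
\frac{\mathbb E(\phi_n^\top\delta_{n,m})^2}{2\sigma^2}
&\le I(Z_{1:n};y_{n,m}\mid\mathcal F_n,a_n)\\
&\le H(Z_{1:n}\mid\mathcal F_n)-H(Z_{1:n}\mid\mathcal F_{n+1})\\
&\le H(Z_n)+H(Z_{1:n-1}\mid\mathcal F_n)-H(Z_{1:n}\mid\mathcal F_{n+1}).
\end{aligned}$$
The sum over $n$ telescopes to at most $\sum_nH(Z_n)$.

To bound these entropies, and to see that they are finite, let $p=1/(NM+1)$. The weights $(1-p)(p/2A)^{|z|}$ form a probability distribution on finite strings $z$ over $2A$ symbols. Entropy is at most cross-entropy, so
$$H(Z_n)\le\frac1{NM}+\ell\,\mathbb E|Z_n|.$$
Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 1

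*First term of the minimum.* Let $C_n=\mathbb E[\phi_n\phi_n^\top\mid\mathcal F_n]$, which has rank at most $\kappa$, and let $C_n^+$ be its pseudoinverse. Let $x_n$ denote either $\phi_n^\star$ or $\phi_n$. In both cases $x_n$ lies in the range of $C_n$ almost surely, and
$$|x_n^\top\delta_{n,m}|\le\|x_n\|_{C_n^+}\|\delta_{n,m}\|_{C_n},\qquad \mathbb E\big[\|x_n\|_{C_n^+}^2\mid\mathcal F_n\big]\le\kappa .$$
Since $\phi_n$ and $\delta_{n,m}$ are independent given $\mathcal F_n$, we also have $\mathbb E\|\delta_{n,m}\|_{C_n}^2=\mathbb E(\phi_n^\top\delta_{n,m})^2$. Cauchy–Schwarz and Lemma 3 give
$$\sum_n\mathbb E\max_m|x_n^\top\delta_{n,m}|\le\sqrt{\kappa N}\Big(\sum_{n,m}\mathbb E\|\delta_{n,m}\|^2_{C_n}\Big)^{1/2}\le\sqrt{\kappa NM\Psi}. \tag{4}$$

Apply Lemma 1 with $\hat\theta_m=\mu_{n,m}$. Using (2), (3), (4) and $\mathbb E u_n(a_n^\star)=\mathbb Eu_n$,
$$\begin{aligned}
\mathrm{BR}(N)&\le4LD\sqrt{2N\Gamma}+2L\sqrt{\kappa NM\Psi}\\
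&\le L\sqrt{2N\Gamma}\Big(4D+\frac{2\sqrt{\sigma^2M\kappa\ell}}{D}\Big)+2L\sigma\sqrt{2\kappa N}.
\end{aligned}$$
Take $D=(\sigma^2M\kappa\ell)^{1/4}$, and note that $6\sqrt2<9$ and $2\sqrt2<3$.

*Separable rewards.* The weights are $\mathcal F_n$-measurable. Applying Cauchy–Schwarz separately for each $m$ replaces (4) by
$$\sum_{m,n}\mathbb E\big[w_{n,m}|x_n^\top\delta_{n,m}|\big]\le\sum_m\Big(\kappa\Psi\sum_n\mathbb Ew_{n,m}^2\Big)^{1/2}=\sqrt{\kappa NM_{\rm eff}\Psi}.$$
Since $M_{\rm eff}\le M$, the same calculation goes through with $D=(\sigma^2M_{\rm eff}\,\kappa\ell)^{1/4}$.

*Second term of the minimum.* This is the standard ridge argument. Let $\hat\theta_m=V_n^{-1}\sum_{j<n}\phi_jy_{j,m}$ and $X_m=\sum_{j<n}\phi_j\varepsilon_{j,m}$. Then
$$\|\hat\theta_m-\theta_m\|_{V_n}^2\le2\|X_m\|_{V_n^{-1}}^2+2Q^2\|\theta_m\|_2^2.$$
The method of mixtures (Abbasi-Yadkori et al., 2011) gives
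$$\mathbb E\Big[(\det V_1/\det V_n)^{1/2}\exp\big(\tfrac12\|X_m\|^2_{V_n^{-1}}\big)\Big]\le1 .$$
Summing over $m$ and applying Jensen's inequality yields $\mathbb E\max_m\|X_m\|^2_{V_n^{-1}}\le d\log(1+N/d)+2\log M$. Hence $\mathbb E\max_m\|\hat\theta_m-\theta_m\|^2_{V_n}\le4(\Gamma+\log M)$. Lemma 1, Cauchy–Schwarz and (2) now give
$$\mathrm{BR}(N)\le4L\sqrt{2N\Gamma(\Gamma+\log M)}.\qquad∎$$

## Appendix B. Lower Bound Proof

We prove Theorem 2, taking $L=1$ by scaling. The prior hides many random codewords in $\theta$. The contexts measure all directions equally, but choose their basis to point at codewords that the data make plausible and have not yet confirmed. The user is then offered bets on these codewords.

### B.1 Parameters and prior

Let $b_0\ge256$ be a sufficiently large absolute multiple of 128, and let $C$ be a sufficiently large absolute integer. If $\min\{\sqrt{M\kappa},d\}<b_0$, the two-action instance of Appendix C.2 suffices.

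Otherwise, let $b$ be the largest multiple of 128 not exceeding this minimum. It is enough to prove regret $\Omega(\sqrt{bdN})$. Set
$$M'=\min\Big\{M,\frac{b^2}{256}\Big\},\quad k=\Big\lfloor\frac{b^2}{256M'}\Big\rfloor,\quad g=\frac b{128},\quad \tau=\Big\lfloor\frac Nd\Big\rfloor,\quad\Delta=\frac19\sqrt{\frac b\tau}.$$
Then $b^2/512\le M'k\le b^2/256$ and $\tau\ge Cd$. Either $k=1$ or $k\le\kappa/256$, so $k\le A-1$ and $k\le d/256$.

Take $q=\lfloor d/b\rfloor$ disjoint *blocks* of $b$ coordinates. If $M\kappa\le d$, then $q\ge b$, and we round $q$ down to a multiple of $g$. In either case $d/2\le qb\le d$.

A *cell* is a pair consisting of a block and an outcome $m\le M'$. List the cells outcome by outcome and form $R=\lfloor qM'/g\rfloor$ consecutive *groups* of $g$ cells. Since $qM'/g\ge d/(8k)\ge32$,
$$d/16\le Rk\le qb/2. \tag{5}$$

For a cell $x$, let $\vartheta_x\in\mathbb R^b$ be the corresponding block of $\theta_m$. All other entries of $\theta$ are zero. Let $p_0$ be the density of $\mathcal N(0,I_b/\tau)$. A *label* is a pair $j=(l,h)$ with $1\le l\le b$ and $1\le h\le2^l$, and has weight $\pi_j=2^{-l}/(2b)$. The weights sum to $1/2$. Draw the following independently for every cell:

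- the vector $\vartheta_x\sim p_0$;
- a *decoy* $c'_{x,j}\sim p_0$ for each label $j$;
- a variable $J_x$ that equals $j$ with probability $\pi_j$ and is blank with probability $1/2$.

The *codeword* $c_{x,j}$ equals $\vartheta_x$ if $j=J_x$, and equals $c'_{x,j}$ otherwise. The policy is given the *codebook* of all codewords, but not the $J_x$. In B.5 we fix the codebook and make the prior bounded.

### B.2 Contexts

The interaction has $\tau$ *cycles* of $qb$ steps. Any remaining steps have zero features and rewards. Before each cycle we choose an orthonormal basis of every block. Whatever the policy does, each basis vector $v$ is used exactly once in the cycle, as the feature $v$ or $-v$.

We may therefore generate the outcomes in cycle $t$ as $\pm v^\top O_{x,t}$, where $O_{x,t}=\vartheta_x+\zeta_{x,t}$ and the $\zeta_{x,t}\sim\mathcal N(0,I_b)$ are independent. Orthonormality makes the resulting noises independent standard Gaussians, in whichever order they are revealed. At the end of the cycle, the history determines every $O_{x,t}$. Outcomes $m>M'$ are pure noise, and we count them as part of the policy's randomness.

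Given $O_{x,1},\dots,O_{x,t}$ alone, $\vartheta_x$ has the density $p_{x,t}$ of $\mathcal N(\mu_{x,t},I_b/(\tau+t))$, where $\mu_{x,t}=\sum_{u\le t}O_{x,u}/(\tau+t)$. Put $\Lambda_{x,t}=p_{x,t}/p_0$. By Bayes' rule,
$$\mathbb P(J_x=j\mid\text{codebook},O_{\le t})=\frac{\pi_j\Lambda_{x,t}(c_{x,j})}{\frac12+\sum_{j'}\pi_{j'}\Lambda_{x,t}(c_{x,j'})}\le2\pi_j\Lambda_{x,t}(c_{x,j}). \tag{6}$$

For cycle $t+1$, call $(x,j)$ a *candidate* if
$$\frac1{16k}<\pi_j\Lambda_{x,t}(c_{x,j})\le\frac1{8k}. \tag{7}$$
It is *true* if $j=J_x$ and *false* otherwise.

In each block, apply Gram–Schmidt to the centered vectors $c_{x,j}-\mu_{x,t}$ of the candidates, in a fixed order of the pairs $(x,j)$. A candidate with nonzero residual receives the normalized residual $v$ as its *direction*, and its *value* is $v^\top(\vartheta_x-\mu_{x,t})$. Complete the directions to an orthonormal basis of the block by a fixed rule.

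Give each group a *pool* of exactly $k$ basis vectors. The pool takes the directions of the group's candidates, keeping the first $k$ if there are more. Then pad all pools with distinct unassigned basis vectors, which (5) permits. Each group in turn receives $k$ steps, with the following actions.

- Each unused, non-padding direction $v$ in the pool gives a *risky* action. Its feature is $v$. Its reward is $z_m-v^\top\mu_{x,t}$, where $x$ is the candidate's cell and $m$ is that cell's outcome. This reward equals the candidate's value.
- Every other action is *safe*. Its reward is $2\Delta$, and its feature is $-v'$, where $v'$ is the first unused vector of the pool. A safe action exists because $k\le A-1$.

The vector of the chosen action is then marked as used. Basis vectors outside all pools are presented last, one per step, with identical actions and zero reward.

These contexts depend only on the codebook and the observed history, and the rewards are 1-Lipschitz. If $A=2$, a step has at most one risky action. If $M\kappa\le d$, each group lies within one outcome. In both cases a step involves only one outcome, so the rewards are separable.

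### B.3 Each group often has a valuable action

Fix a group and a cycle $t+1$ with $\tau/2\le t<\tau$. Call a candidate *quiet* if $\Lambda_{x,t+1}(c_{x,j})\le2\Lambda_{x,t}(c_{x,j})$.

**Lemma 4.**

*(a) With probability at least $2^{-10}$, the group initially offers a risky action whose candidate is true, quiet and of value at least $3\Delta$.*

*(b) Let $\mathcal E$ be the event that the group has a true candidate that is not quiet, or a false candidate of value above $\Delta$. Then $\mathbb P(\mathcal E)\le2^{-13}$.*

*Proof.* **Counting candidates.** For a label of level $l$ and a vector with $\Lambda_{x,t}=\Lambda$, test (7) reads $4k\Lambda/b\le2^l<8k\Lambda/b$. Exactly one integer $l$ satisfies this. There are two consequences.

First, level $l$ has $2^l$ decoys, and $\int\Lambda_{x,t}\,p_0=1$. Hence
$$\mathbb E[\text{number of decoys of }x\text{ that pass (7)}]\le8k/b. \tag{8}$$

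Second, each level has total weight $1/(2b)$. Conditional on all the underlying variables other than $J_x$,
$$\mathbb P(x\text{ has a true candidate}\mid\cdot\,)\le1/(2b). \tag{9}$$
Equality holds in (9) if $e^{b/10}\le\Lambda_{x,t}(\vartheta_x)\le e^{b/2}$. Indeed, $1\le k\le b^2$ and $b\ge b_0$ then place the integer $l$ in $[1,b]$.

**The likelihood ratio at the truth.** We have
$$\log\Lambda_{x,t}(\vartheta_x)=\tfrac b2\log(1+t/\tau)+\tfrac12\tau\|\vartheta_x\|^2-\tfrac12(\tau+t)\|\vartheta_x-\mu_{x,t}\|^2 .$$
The first term lies in $[0.2b,0.35b]$. Both $\tau\|\vartheta_x\|^2$ and $(\tau+t)\|\vartheta_x-\mu_{x,t}\|^2$ are $\chi_b^2$ variables. By Chebyshev's inequality, $\log\Lambda_{x,t}(\vartheta_x)\in[b/10,b/2]$ with probability $1-O(1/b)$.

Let $\varrho_x=\Lambda_{x,t+1}(\vartheta_x)/\Lambda_{x,t}(\vartheta_x)$. The display gives $\mathbb E\log\varrho_x\le b/(2\tau)$. Also $\mathbb E[1/\varrho_x]=1$, because $\vartheta_x\sim p_{x,t+1}$ given the first $t+1$ observations. The function $\log\varrho+1/\varrho-1$ is nonnegative and exceeds $1/6$ for $\varrho>2$. Therefore
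$$\mathbb P(\varrho_x>2)\le3b/\tau\le3/C. \tag{10}$$

**Part (a).** The *rivals* of $x$ are its own decoys that pass (7), together with all candidates of other cells. By (8) and (9), each cell contributes at most $16k/b$ rivals in expectation. The expected number of rivals is thus at most $k/8$ in the group of $x$, and at most $b/16$ in its block.

Call $x$ *regular* if all of the following hold:

1. There are fewer than $k$ rivals in its group and at most $b/2$ in its block.
2. The vector $\vartheta_x-\mu_{x,t}$ has distance at least $3\Delta$ from the span of the centered rivals in its block.
3. $\log\Lambda_{x,t}(\vartheta_x)\in[b/10,b/2]$ and $\varrho_x\le2$.

By Markov's inequality, condition 1 fails with probability at most $1/4$. Now condition on all decoys, on the other cells, and on $O_{x,1},\dots,O_{x,t}$. This fixes the rivals and leaves $\vartheta_x-\mu_{x,t}\sim\mathcal N(0,I_b/(\tau+t))$. Under condition 1, the squared distance in condition 2 stochastically dominates $\chi^2_{b/2}/(2\tau)$. It is at least $9\Delta^2=b/(9\tau)$ with probability $1-O(1/b)$. So $x$ is regular with probability at least $3/4-O(1/b)-3/C\ge1/2$.

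Regularity does not involve $J_x$. By the equality case of (9), $x$ is regular and has a true candidate with probability at least $1/(4b)$. Two given cells both have true candidates with probability at most $1/(4b^2)$, by independence. Bonferroni's inequality shows that some cell of the group is regular and has a true candidate with probability at least
$$\frac g{4b}-\frac{g^2}{8b^2}\ge\frac g{8b}=2^{-10}.$$

For such a cell, every other candidate is a rival. By condition 2, its true candidate has a Gram–Schmidt residual of norm at least $3\Delta$, and this norm equals its value. Condition 1 places its direction in the pool, and condition 3 makes it quiet.

**Part (b).** By (9) and (10), the group has a true candidate that is not quiet with probability at most $3g/(2bC)$.

For the false candidates of a cell $x$, condition as in part (a) and also on $J_x$. This fixes every candidate except a possible true candidate of $x$. Consider one false candidate of $x$.

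If a true candidate of $x$ precedes it, then any direction it receives is orthogonal to $\vartheta_x-\mu_{x,t}$, and its value is zero. Otherwise, its direction is the one it would receive with the true candidate of $x$ deleted from the list. That direction is fixed by the conditioning. Its value therefore exceeds $\Delta$ with conditional probability at most $e^{-\tau\Delta^2/2}=e^{-b/162}$.

Using (8) and $k\le b^2$,
$$\mathbb P(\mathcal E)\le\frac3{256C}+\frac k{16}e^{-b/162}\le2^{-13}$$
for large $C$ and $b_0$. ∎

### B.4 The policy rarely finds that action

Let $\mathcal G$ be generated by the codebook, $O_{\le t+1}$ and the policy's randomness. It determines every action in cycle $t+1$, as well as which candidates are quiet. By (6) at time $t+1$ and (7),
$$\text{each quiet candidate is true with probability at most }1/(2k)\text{ given }\mathcal G. \tag{11}$$

Consider step $i$ of the group, where $i-1\le2^{-10}k$. There are at least $2^{-10}k$ such steps. Let $W$ be the event that an action as in Lemma 4(a) is still available. Each earlier step uses the direction of at most one candidate, so (11) gives
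$$\mathbb P(W)\ge2^{-10}-\frac{i-1}{2k}\ge2^{-11}.$$

Call a step *costly* if its regret is at least $\Delta$, and let $K$ be the event that the policy takes a risky action at step $i$. The step is costly on $W\setminus K$. It is also costly on $K\setminus\mathcal E$ unless the chosen candidate is true and quiet, because a safe action pays $2\Delta$. By (11), a true and quiet candidate is chosen as a risky action with probability at most $\mathbb P(K)/2$. Hence
$$\mathbb P(\text{costly})\ge\mathbb P(W\setminus K)+\tfrac12\mathbb P(K)-\mathbb P(\mathcal E)\ge\tfrac12\mathbb P(W)-2^{-13}\ge2^{-13}.$$

Let $Y\le N$ be the total number of costly steps. Summing over steps, groups and cycles, and using (5),
$$\mathbb EY\ge2^{-23}Rk\lfloor\tau/2\rfloor\ge2^{-29}N.$$

### B.5 A fixed bounded prior

Let $\mathcal B$ be the event that $\|\theta_m\|_2\le1$ for all $m$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$ and $M'\le d^2$,
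$$\mathbb P(\mathcal B^c)\le d^2\,2^{d/2}e^{-Cd/4}\le2^{-30}$$
for large $C$. Thus $\mathbb E[Y\mathbf 1_{\mathcal B}]\ge2^{-30}N$ for every policy that is given the codebook.

Apply this to the policy that minimizes $\mathbb E[Y\mathbf 1_{\mathcal B}\mid\text{codebook}]$. Backward induction over the finite action set produces such a policy, measurably in the codebook. It follows that for some fixed codebook, every policy has $\mathbb E[Y\mathbf 1_{\mathcal B}\mid\text{codebook}]\ge2^{-30}N$.

Take as prior the law of $\theta$ given this codebook and $\mathcal B$. Under this prior $\mathbb EY\ge2^{-30}N$. Regret is nonnegative at every step, so every policy has
$$\mathrm{BR}(N)\ge2^{-30}N\Delta\ge\frac{2^{-30}}9\sqrt{bdN}.\qquad∎$$

## Appendix C. Parallel Assignment Proof

### C.1 Upper bound in Theorem 3

We return to the indices (user, round). Let $\mathcal H_t$ be the data from the first $t$ rounds, and put
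$$B_u=\sum_{j=1}^P\mathbb E[\phi_{j,u}\phi_{j,u}^\top\mid\mathcal H_{u-1}].$$
Lemma 1 holds for user $i$ in round $t+1$, with $(\mathcal H_t,s_{i,t+1})$ in place of $\mathcal F_n$. Taking $\hat\theta=0$ bounds the regret of the first round by $2LP$.

Fix $1\le t<T$. We use the importance-weighted estimator from adversarial linear bandits (Dani et al., 2007),
$$\hat\theta_m=\frac1t\sum_{u\le t}B_u^+\sum_j\phi_{j,u}\,y_{j,u,m}.$$
For $x\in\mathbb R^d$, let $g_{j,u}(x)=x^\top B_u^+\phi_{j,u}$, and define
$$W_m(x)=\sum_{u\le t}\Big(\sum_jg_{j,u}(x)\,y_{j,u,m}-x^\top B_u^+B_u\theta_m\Big),$$
$$\Omega(x)=\sum_{u\le t}\Big(\sum_jg_{j,u}(x)^2+\tfrac12x^\top B_u^+x\Big).$$
If $x$ lies in the range of every $B_u$ with $u\le t$, then $W_m(x)=t\,x^\top(\hat\theta_m-\theta_m)$.

**An exponential inequality.** For fixed $x$ and real $\eta$, we claim
$$\mathbb E\exp\big(\eta W_m(x)-\eta^2\Omega(x)\big)\le1. \tag{12}$$
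As in Bercu and Touati (2008), we use $e^{z-z^2/2}\le1+z+z^2/2$. This follows from $\log(1+z)\ge z-z^2/2$ for $z\ge0$, and from $e^z\le1+z+z^2/2$ for $z\le0$.

Let $\mathbb E_u$ denote expectation given $(\mathcal H_{u-1},\theta)$. Under this conditioning, the users of round $u$ are independent, and their features have the same law as given $\mathcal H_{u-1}$ alone. Write $g=g_{j,u}(x)$ and $z=\eta g\,\phi_{j,u}^\top\theta_m$, so that $z^2\le\eta^2g^2$. Integrating out the noise gives
$$\mathbb E_ue^{\eta gy_{j,u,m}-\eta^2g^2}=\mathbb E_ue^{z-\eta^2g^2/2}\le\exp\big(\mathbb E_uz+\tfrac12\eta^2\mathbb E_ug^2\big).$$
Summed over $j$, the exponents on the right equal $\eta x^\top B_u^+B_u\theta_m+\frac12\eta^2x^\top B_u^+x$. Multiplying over $j$ and iterating over $u$ proves (12).

**The size of $\Omega$.** Let $x_i=\phi^\star_{i,t+1}$ and $u\le t$. The vector $x_i$ is a function of $\theta$ and a fresh context from $\rho_i$. Given $\mathcal H_{u-1}$, it therefore has the same law as $\phi_{i,u}$ and is independent of $(\phi_{j,u})_j$. In particular, it lies in the range of $B_u$ almost surely, and
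$$\sum_i\mathbb E\sum_jg_{j,u}(x_i)^2=\sum_i\mathbb E\,x_i^\top B_u^+x_i=\mathbb E\,\mathrm{tr}(B_u^+B_u)\le d .$$
Hence $\sum_i\mathbb E\,\Omega(x_i)\le\frac32td$.

The function $\Omega$ and the matrices $B_u$ are determined by $\mathcal H_t$. Given $\mathcal H_t$, the played feature $\phi_{i,t+1}$ has the same law as $\phi_{i,t+1}^\star$. The range property and the bound therefore also hold for $x_i=\phi_{i,t+1}$.

**Conclusion.** In either case, $x_i$ is one of the $A$ features of a context that is independent of $(\theta,\mathcal H_t)$. Condition on this context and sum (12) over actions, outcomes and both signs of $\eta$. By Jensen's inequality, for $\eta>0$,
$$\mathbb E\max_m|W_m(x_i)|\le\frac{\log(2AM)}\eta+\eta\,\mathbb E\,\Omega(x_i).$$
Summing over $i$ and optimizing $\eta$ bounds the sum of the left sides by $\sqrt{6Ptd\log(2AM)}$. By Lemma 1, round $t+1$ has expected regret at most $2L\sqrt{6Pd\log(2AM)/t}$. The theorem follows from $\sum_{t<T}t^{-1/2}\le2\sqrt T$ and $4\sqrt6<10$.

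For separable rewards, conditioning on the context fixes the weights. Apply the Jensen step to each outcome separately, with $2A$ terms, and average with these weights. This replaces $\log(2AM)$ by $\log(2A)$. ∎

### C.2 Lower bound in Theorem 3

We use the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Let $h=\lfloor\log_2A\rfloor$, $q=\lfloor d/h\rfloor$ and $\epsilon=\frac14\sqrt{qh/N}$. Divide $qh$ coordinates into $q$ blocks of size $h$. On these coordinates, $\theta_1$ has independent uniform entries in $\{\pm\epsilon\}$, and it is zero elsewhere. Since $N\ge d^2$, we have $\|\theta_1\|_2\le1$.

Each context selects a uniformly random block and offers the features $\{\pm h^{-1/2}\}^h$ on it, with repeats if $A>2^h$. The reward is $L\,\phi_n(a)^\top\theta_1$.

Flipping one entry of $\theta_1$ changes the law of the history by KL divergence at most $2N\epsilon^2/(qh)=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. So at every step, each sign in the selected block is chosen incorrectly with probability at least $3/8$. Each error costs $2L\epsilon/\sqrt h$. Using $qh\ge d/2$,
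$$\mathrm{BR}(N)\ge\tfrac34LN\epsilon\sqrt h\ge\tfrac18L\sqrt{dNh}.\qquad∎$$
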